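\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Fast Query of Biharmonic Distance by an Energy Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{biharmonic distance} (BD) compares two nodes through the electrical potential that a unit current between them creates. Liu, Zehmakan and Zhang showed that, when the spectral gap is constant, it can be estimated locally to additive error $\eps$ in time $O(\eps^{-2}\mathrm{poly}(\log\frac{n}{\eps}))$. Their proof expands BD as a series, truncates the series, and samples collisions of random walks. We give a short proof that needs none of these steps. The algorithm is the classical local relaxation of a Laplacian system, and one bound on the energy of the residual controls both its running time and its error. It is deterministic and runs in time $O(1+\eps^{-2}\mu^{-5}d^{-4})$, where $\mu$ is the spectral gap and $d$ is the minimum degree. This implies the original bound in all parameters and removes its logarithmic factors.
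\end{abstract}

\maketitle

\section{Introduction}

Many tasks in network analysis depend on a distance that reflects all the routes between two nodes. The \emph{biharmonic distance} (BD) is one such measure. It comes from geometry processing~\cite{lipman} and has since been applied to edge centrality~\cite{yi18}, noisy consensus~\cite{yi22} and clustering~\cite{black}.

Although BD is defined by the pseudoinverse of the whole Laplacian, Liu, Zehmakan and Zhang~\cite{lzz} showed that a single value can be estimated from a small part of a well-connected graph. Their analysis needs a series formula, two truncation bounds, a collision estimator and concentration inequalities. The later \texttt{ProbeWalk} algorithm~\cite{probewalk} keeps the formula and the truncation, and adds further statistical tools.

This paper proves their result by a different route. We solve the Laplacian system approximately by repeatedly clearing the residual at one node. A residual that is small at every node has little energy, and clearing a large entry uses up energy in proportion to the work done. Hence little work is possible before the residual becomes smaller still. Little energy also means little error. The contributions are as follows.

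\begin{itemize}
\item We prove the headline bound of~\cite{lzz}, without its polylogarithmic factor, from two elementary lemmas (Section~\ref{sec:relax}). The only tools are the Rayleigh quotient and the Cauchy--Schwarz inequality.
\item We add one correction to the output and recover the full dependence on the minimum degree and the spectral gap (Section~\ref{sec:refine}). This completes the proof.
\item As a supplement, we show that the first lemma also gives a short analysis of the sampling algorithm of~\cite{lzz}, with two parameters adjusted (Section~\ref{sec:swf}).
\end{itemize}

\section{Preliminary}

\subsection{Notations}

Let $\mathcal G=(V,E)$ be a connected simple graph on $n\ge2$ nodes. Node $v$ has neighbor set $\mathcal N(v)$ and degree $d_v$, and $d=\min_v d_v$. We write $A$ for the adjacency matrix, $D$ for the diagonal degree matrix, and $L=D-A$ for the Laplacian. Its pseudoinverse satisfies $L^\dagger L=LL^\dagger=H$, where $H=I-\frac1n\one\one^\top$ is the orthogonal projection onto $\one^\perp$. Vectors are columns, $e_v$ is a standard basis vector, and $\|\cdot\|$ is the Euclidean norm.

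Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of $Q=D^{-1/2}AD^{-1/2}$, and let $\lambda=\max\{|\lambda_2|,|\lambda_n|\}$. Fix any $\mu$ with $0<\mu\le\min\{1,1-\lambda_2\}$. If $\mathcal G$ is not bipartite, as assumed in~\cite{lzz}, then $\mu=1-\lambda$ is allowed. The Rayleigh quotient of $I-Q$ gives
\begin{equation}\label{eq:gap}
 g^\top Lg\ge\mu\,g^\top Dg\qquad\text{whenever }\one^\top Dg=0 .
\end{equation}

As in~\cite{lzz}, the algorithm is given $n$, $d$ and the spectral parameter. A degree query, a neighbor query, an arithmetic operation and an access to a table indexed by nodes each cost $O(1)$. Tables are initialized lazily~\cite[Exercise 2.12]{ahu}, so untouched nodes cost no time.

\subsection{Problem Definition}

\begin{definition}
For distinct nodes $s,t$, put $b=e_s-e_t$. Their (squared) biharmonic distance is $\beta=\beta(s,t)=\|L^\dagger b\|^2$.
\end{definition}

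\begin{problem}[Pairwise BD query]
Given $s$, $t$ and $\eps>0$, output a number $\beta'$ with $|\beta-\beta'|\le\eps$.
\end{problem}

\subsection{Existing Algorithms}\label{sec:existing}

The main result of~\cite{lzz} is Theorem 6.3 there, together with the time bound preceding it. It states that on a non-bipartite graph the algorithm \texttt{SWF} answers a query with probability at least $1-\delta$ in time
\begin{equation}\label{eq:target}
 O\Big(\frac{\ell^5}{\eps^2d^4}\Big),\qquad
 \ell=\left\lceil\frac{\log\big(C/(\eps(1-\lambda)^2)\big)}{\log(1/\lambda)}\right\rceil ,
\end{equation}
with a factor $\log(2/\delta)$ suppressed. Here $C$ is the smaller of $12n$ and
\[
 6\sum_v c_v^2+\frac6n\Big(\sum_v c_v\Big)^2,\qquad c_v=\frac1{d_s}+\frac1{d_t}+\frac2{d_v}.
\]
We will only use that $C\ge12/d^2$, which holds because $c_v\ge2/d$ at a node of minimum degree. For constant $\lambda$, the bound~\eqref{eq:target} gives the headline $O(\eps^{-2}\mathrm{poly}(\log\frac n\eps))$.

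\section{The Relax Algorithm}\label{sec:relax}

If $x$ has residual $r=b-Lx$, then $L^\dagger b=Hx+L^\dagger r$. We therefore look for a sparse $x$ for which $L^\dagger r$ is small.

\subsection{The Energy of a Flat Residual}

\begin{definition}
A vector $r$ is \emph{$\theta$-flat} if $\one^\top r=0$, $\|r\|_1\le2$, and $|r_v|\le\theta d_v$ for all $v$. The \emph{energy} of $r$ is $\mathcal E(r)=r^\top L^\dagger r\ge0$.
\end{definition}

For example, $b$ is $(1/d)$-flat, and in particular $1$-flat.

\begin{lemma}\label{lem:energy}
Let $\one^\top r=0$ and $N=\sum_v r_v^2/d_v$. Then
\[
 \mathcal E(r)\le\frac N\mu\qquad\text{and}\qquad\|L^\dagger r\|^2\le\frac{N}{\mu^2d}.
\]
If $r$ is $\theta$-flat, then $N\le2\theta$.
\end{lemma}

\begin{proof}
Add a constant vector to $L^\dagger r$ to obtain $g$ with $\one^\top Dg=0$. Then $Lg=r$ and $\mathcal E(r)=r^\top g$. By~\eqref{eq:gap} and Cauchy--Schwarz,
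\[
 \mu\,g^\top Dg\le g^\top Lg=r^\top g\le\sqrt{N\cdot g^\top Dg}.
\]
Thus $g^\top Dg\le N/\mu^2$, and so $r^\top g\le N/\mu$. Since $L^\dagger r=Hg$, we also have $\|L^\dagger r\|^2\le\|g\|^2\le g^\top Dg/d$. Finally, a $\theta$-flat $r$ has $N\le\theta\|r\|_1\le2\theta$.
\end{proof}

\subsection{Algorithm Description}

Algorithm~\ref{alg:relax} runs in rounds and halves a threshold $\rho$ in each. Its basic step, a \emph{push} at $v$ (Lines 5--6), sets $r_v$ to zero and shares the old value equally among the neighbors of $v$.

\begin{algorithm}[h]
\caption{$\texttt{Relax}(\mathcal G,s,t,\theta)$}\label{alg:relax}
$x\gets0$;\ \ $r\gets e_s-e_t$;\ \ $\rho\gets1$\;
\While{$\rho>\theta$}{
  $\rho\gets\rho/2$\;
  \While{some node $v$ has $|r_v|>\rho d_v$}{
    $a\gets r_v/d_v$\;
    $x\gets x+ae_v$;\ \ $r\gets r-aLe_v$\;
  }
}
\Return $(x,r)$\;
\end{algorithm}

\begin{lemma}\label{lem:relax}
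For every $\theta>0$, \texttt{Relax} stops in time $O(1+\frac1{\mu\theta})$ and returns $x$ and a $\theta$-flat $r=b-Lx$.
\end{lemma}

\begin{proof}
A push preserves $r=b-Lx$ and $\one^\top r=0$, and it cannot increase $\|r\|_1$. So the round with threshold $\rho$ starts with a $2\rho$-flat residual and, if it ends, leaves a $\rho$-flat one. By Lemma~\ref{lem:energy}, the energy at its start is at most $4\rho/\mu$. A push at $v$ changes the energy to
\[
 \mathcal E(r-aLe_v)=\mathcal E(r)-2ar_v+a^2d_v=\mathcal E(r)-r_v^2/d_v ,
\]
a drop of more than $\rho^2d_v$. Energy is nonnegative, so the degrees $d_v$, summed over the pushes of the round, total at most $4/(\mu\rho)$.

To find the nodes to push, start each round with a queue of all nodes touched so far. Remove and test them one by one, and after a push at $v$ append $\mathcal N(v)$. Earlier rounds touched at most $2+4/(\mu\rho)$ nodes, so the round takes time $O(1/(\mu\rho))$. These costs form a geometric series, and the last round has $\rho>\theta/2$.
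\end{proof}

The two lemmas already give the headline bound.

\begin{theorem}\label{thm:basic}
Let $0<\eps\le1$ and $\theta=(\eps\mu^2/6)^2$. With $x$ from \texttt{Relax}, the number $\beta'=\|Hx\|^2$ satisfies $|\beta-\beta'|\le\eps$ and is computed in time $O(\eps^{-2}\mu^{-5})$.
\end{theorem}

\begin{proof}
Put $f=L^\dagger r$, so that $Hx=L^\dagger b-f$. Lemma~\ref{lem:energy} gives $\|f\|\le\sqrt{2\theta}/\mu$, and it bounds both $\|f\|$ and $\|L^\dagger b\|$ by $\sqrt2/\mu$. Hence
\[
 |\beta-\beta'|=|f^\top(2L^\dagger b-f)|\le6\sqrt\theta/\mu^2=\eps .
\]
Evaluating $\|Hx\|^2=\|x\|^2-\frac1n(\one^\top x)^2$ involves only touched nodes, so Lemma~\ref{lem:relax} bounds the time.
\end{proof}

\section{Refining the Estimate}\label{sec:refine}

To gain the factor $d^{-4}$ in~\eqref{eq:target}, we replace $x$ by $x+D^{-1}r$. This has the effect of one simultaneous push at every node, but the new residual is needed only in the analysis and is never computed.

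\begin{theorem}\label{thm:main}
Let $\eps>0$ and $\theta=(\eps\mu^2d^2/16)^2$. With $(x,r)$ from \texttt{Relax}, the number $\beta'=\|H(x+D^{-1}r)\|^2$ satisfies $|\beta-\beta'|\le\eps$. It is computed deterministically in time
\[
 O\Big(1+\frac1{\eps^2\mu^5d^4}\Big).
\]
\end{theorem}

\begin{proof}
The time bound again follows from Lemma~\ref{lem:relax}. The residual of $x+D^{-1}r$ is $q=AD^{-1}r$. The columns of $AD^{-1}$ are probability vectors, so $\one^\top q=0$ and $\|q\|_1\le2$. Moreover,
\[
 \frac{|q_v|}{d_v}=\frac1{d_v}\Big|\sum_{u\in\mathcal N(v)}\frac{r_u}{d_u}\Big|\le\min\{\theta,d^{-2}\}\le\frac{\sqrt\theta}{d}.
\]
The bound $d^{-2}$ holds because the positive and negative parts of $r$ each have mass at most $1$. Thus $q$ is both $\theta$-flat and $d^{-2}$-flat. For the same reason, $q_0=AD^{-1}b$ is $d^{-2}$-flat. For $f=L^\dagger q$ and $f_0=L^\dagger q_0$, Lemma~\ref{lem:energy} gives
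\begin{equation}\label{eq:norms}
 \|f\|\le\frac{\sqrt{2\theta}}{\mu d^{1/2}},\qquad
 \|f\|,\ \|f_0\|\le\frac{\sqrt2}{\mu d^{3/2}} .
\end{equation}
Row $v$ of $Lf=q$ reads $d_vf_v=q_v+\sum_{u\in\mathcal N(v)}f_u$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sup}
 |f_v|\le\frac{\sqrt\theta}{d}+\frac{\|f\|}{\sqrt{d_v}}\le\frac{(1+\sqrt2)\sqrt\theta}{\mu d}.
\end{equation}
We have $\beta'=\|L^\dagger b-f\|^2$, $L^\dagger b=HD^{-1}b+f_0$ and $Hf=f$. Therefore
\[
 \beta-\beta'=f^\top(2L^\dagger b-f)=2\Big(\frac{f_s}{d_s}-\frac{f_t}{d_t}\Big)+f^\top(2f_0-f).
\]
In absolute value, the first term is at most $10\sqrt\theta/(\mu^2d^2)$ by~\eqref{eq:sup} and $\mu\le1$. The second is at most $6\sqrt\theta/(\mu^2d^2)$ by~\eqref{eq:norms}. These bounds add up to $\eps$.
\end{proof}

It remains to compare this running time with~\eqref{eq:target}. Take $\mu=1-\lambda$. Since $b$ is $(1/d)$-flat, Lemma~\ref{lem:energy} gives $\beta\le2/(\mu^2d^2)$, so the answer $0$ is correct whenever $\eps\ge2/(\mu^2d^2)$.

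\begin{corollary}\label{cor:target}
Let $\mathcal G$ be non-bipartite, $\mu=1-\lambda$ and $\eps<2/(\mu^2d^2)$. Then a pairwise BD query can be answered within the time~\eqref{eq:target}, with failure probability zero.
\end{corollary}

\begin{proof}
Here $C/(\eps\mu^2)>6$, so $\ell\ge1$ and $\ell\ge1/\ln(1/\lambda)\ge\lambda/(1-\lambda)$. Adding these gives $1/\mu\le2\ell$. Now apply Theorem~\ref{thm:main}. Its additive constant is absorbed because $\eps^2\mu^5d^4<4$.
\end{proof}

\section{Sampling with Feedback Revisited}\label{sec:swf}

The proof is now complete. For readers interested in \texttt{SWF} itself, we show that Lemma~\ref{lem:energy} also replaces the series formula and both truncation lemmas of~\cite{lzz}. We keep the assumptions of Corollary~\ref{cor:target}.

Let $S_0,\dots,S_{\ell-1}$ and $T_0,\dots,T_{\ell-1}$ be independent random walks from $s$ and $t$, and put
\[
 X=\sum_{i<\ell}\big(e_{S_i}/d_{S_i}-e_{T_i}/d_{T_i}\big).
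\]
In vector form, one sample of \texttt{SWF} is $Z=X^\top HX'$, where $X'$ is an independent copy of $X$. It takes time $O(\ell)$. As $X$ is a difference of two nonnegative vectors of norm at most $\ell/d$, we have $|Z|\le\psi:=2\ell^2/d^2$.

\begin{lemma}\label{lem:bias}
$|\beta-\mathbb E Z|\le\eps/2$.
\end{lemma}

\begin{proof}
Let $W=AD^{-1}$ and $h=\mathbb EX=\sum_{i<\ell}D^{-1}W^ib$, so that $\mathbb EZ=\|Hh\|^2$. Since $LD^{-1}=I-W$, the residual $b-Lh$ telescopes to $W^\ell b$. The vector $D^{-1/2}b$ is orthogonal to the top eigenvector $D^{1/2}\one$ of $Q$, so
\[
 \|D^{-1/2}W^\ell b\|=\|Q^\ell D^{-1/2}b\|\le\lambda^\ell\sqrt{2/d}.
\]
By Lemma~\ref{lem:energy}, $f=L^\dagger W^\ell b$ has $\|f\|\le\sqrt2\lambda^\ell/(\mu d)$, and $\|L^\dagger b\|\le\sqrt2/(\mu d)$. As $\lambda^\ell\le\eps\mu^2/C$, we get
\[
 |\beta-\mathbb EZ|=|f^\top(2L^\dagger b-f)|\le\frac{6\lambda^\ell}{\mu^2d^2}\le\frac{6\eps}{Cd^2}\le\frac\eps2 .\qedhere
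\]
\end{proof}

Let $M_k$ and $\hat\sigma_k^2$ be the empirical mean and variance of the first $k$ samples. For i.i.d.\ samples in $[-\psi,\psi]$, Hoeffding's inequality~\cite{hoeffding} states that $|M_k-\mathbb EZ|>\eps/2$ has probability at most $2e^{-k\eps^2/(8\psi^2)}$. The empirical Bernstein inequality~\cite{audibert} states that, for each $z>0$, $|M_k-\mathbb EZ|$ exceeds
\[
 B_k=\sqrt{2\hat\sigma_k^2z/k}+6\psi z/k
\]
with probability at most $3e^{-z}$.

\begin{theorem}
Let $\delta\in(0,1)$, $K=\lceil8\psi^2\ln(4/\delta)/\eps^2\rceil$ and $z=\ln(6K/\delta)$. Sample until $B_k\le\eps/2$ or $k=K$, and return $M_k$. This takes time $O(K\ell)$, and $|\beta-M_k|\le\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
The Hoeffding bound at $k=K$ fails with probability at most $\delta/2$. Each of the $K$ Bernstein bounds fails with probability at most $\delta/(2K)$. If none fails, the output is within $\eps/2$ of $\mathbb EZ$, and Lemma~\ref{lem:bias} applies.
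\end{proof}

This is \texttt{SWF} with a sample cap larger by a constant factor, and with a stopping test that accounts for the two-sided range of $Z$ and for being repeated. The worst-case time is still~\eqref{eq:target}. We make no claim about the parameter values printed in~\cite{lzz}.

\section{Related Work}

The problem, the target bound and the estimator of Section~\ref{sec:swf} are due to Liu, Zehmakan and Zhang~\cite{lzz}. Their \texttt{Push} algorithm is also deterministic, but it evaluates the truncated series exactly and its time bound is linear in the number of edges. The closest later work is \texttt{ProbeWalk} by Zheng and Zhang~\cite{probewalk}. It quotes the formula and the truncation bound from~\cite{lzz}, then uses random sign probes, a U-statistic and a median of means. It obtains relative error with cubic dependence on the walk length, which our theorem does not imply. Other approaches to BD use random projections~\cite{yi18,yi22}, pivot nodes~\cite{pivot} or a separator-based index~\cite{bdindex}. Truncated walks were used earlier for local Laplacian solving and effective resistance~\cite{akp,peng}.

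The ingredients of \texttt{Relax} are classical. A push is a Gauss--Seidel or Gauss--Southwell step, the energy identity in Lemma~\ref{lem:relax} is the standard one for coordinate descent, and the correction in Section~\ref{sec:refine} is a Jacobi step. Pushing against a degree-scaled threshold comes from the PageRank algorithm of Andersen, Chung and Lang~\cite{acl}, and decreasing thresholds appear in~\cite{wu}. Fountoulakis et al.~\cite{fountoulakis} interpret PageRank push as coordinate descent. Cui, Wei and Yang~\cite{cwy} analyze an accelerated push with a potential function, and combine push with sampling for effective resistance. Avrachenkov, Gregoris and Litvak~\cite{agl} study coordinate descent on the Dirichlet energy for stationary distributions. What we add is the observation that, for the undamped Laplacian, the single estimate of Lemma~\ref{lem:energy} bounds both the work of each round and the error of a BD query.

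\section{Conclusion}

The local query bound for biharmonic distance follows from an energy bound for flat residuals and the energy drop of a push. The resulting algorithm is deterministic, has a time bound independent of $n$, and also applies to bipartite graphs. We have not evaluated it experimentally. It would be interesting to know whether an equally short argument can lower the exponents of $1/\eps$ and $1/\mu$.

\end{document}
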